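# Partial Least Squares, Conjugate Gradient and the Residual of the Normal Equations

Claude

*Autonomous unpublished manuscript*

## 1 Synopsis and Outline

Partial least squares regression (PLS) fits a linear model $Ax\approx b$ by repeatedly removing a rank one piece from the data, a process called deflation. After $k$ steps it assembles the quantities it has computed into the vector $W(P^TW)^{-1}q$. The main theorem of Faber's report [3, Theorem 5] says that this vector minimizes $\|Ax-b\|$ over the Krylov space

$$K_k=\operatorname{span}\{A^Tb,\ (A^TA)A^Tb,\ \dots,\ (A^TA)^{k-1}A^Tb\}.$$

PLS therefore returns the same answer as the conjugate gradient algorithm *Orthomin*. Our purpose is to give a short, self-contained proof. As in [3], there is one response variable and the arithmetic is exact. The real matrix $A$ may have any shape and rank, and $k$ may be any number of steps up to termination.

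The link with conjugate gradients goes back to Wold, Ruhe, Wold and Dunn [13], and the Krylov description to Helland [5]; see also Manne [8] and Phatak and de Hoog [10]. Faber reaches the theorem through eleven lemmas and four preliminary theorems. Eldén [2] uses Lanczos bidiagonalization, and Takane and Loisel [12] use bidiagonal and tridiagonal matrices associated with the algorithm.

The simplest proofs known to us are those of Krämer, Boulesteix and Tutz [7, Section 4] and of del Val, Berrendero and Suárez [1, Theorem 1], the latter offered as a simplification of [2, 12]. Both have two separate parts. The first studies the matrix $T$ of mutually orthogonal score vectors in order to prove optimality over the range of $W$. The second identifies that range with $K_k$. It is a further induction in [7], and is quoted from [2] in [1].

We obtain both parts from one observation about a single step. The PLS vector visibly solves $P^Tx=q$, and *if $x$ satisfies the $i$-th of these equations, then the $i$-th deflation does not change the residual of the normal equations at $x$*. No relation between different score vectors is needed.

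Several ingredients are old. Lemma 1 below is standard; see [3, Lemmas 3 and 4], [1, Proposition 1] and [8]. The identity (5.1) is also known, and is derived in [7, Section 4.2] from the projection onto all the scores. Using such an identity to place the weights in a Krylov space is a familiar step; compare [5] and the supplement to [11]. What we contribute is the route: (5.1) is derived directly from $P^Tx=q$, and the whole theorem is then read from it. No result from these references is assumed.

Sections 2, 3 and 4 describe the minimization problem, *Orthomin* and PLS. The proof is in Section 5, and Section 6 compares it with the earlier ones. The appendix, which the main theorem does not need, derives the *Orthomin* recurrence.

## 2 Least Squares on a Krylov Space

Let $A$ be a real $n\times m$ matrix, let $b\in\mathbb R^n$, and put $C=A^TA$. Define $K_k$ as above, with $K_0=\{0\}$. Our subscript counts the generators, so $K_k$ is the space called $V_{k-1}$ in [3, Section 7].

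We use the usual test for a minimum. If

$$x\in K_k\quad\text{and}\quad A^T(b-Ax)\perp K_k, \tag{2.1}$$

then $x$ is the unique minimizer of $\|Ax-b\|$ over $K_k$. Indeed, for $v\in K_k$ the cross term vanishes, leaving

$$\|A(x+v)-b\|^2=\|Ax-b\|^2+\|Av\|^2 .$$

Moreover $v=A^Th$ for some $h$, so $Av=0$ forces $\|v\|^2=h^TAv=0$.

## 3 The *Orthomin* Iteration

Following [3], we give the name *Orthomin* to the conjugate gradient method of Hestenes and Stiefel [6] applied to the normal equations $Cx=A^Tb$.

**Algorithm 1:** *Orthomin.*

Start with $z_0=0$ and $p_0=s_0=A^Tb$. For $i=0,1,\dots$, stop if $s_i=0$, and otherwise compute

1. $z_{i+1}=z_i+\big(\|s_i\|^2/\|Ap_i\|^2\big)\,p_i$,
2. $s_{i+1}=A^T(b-Az_{i+1})$,
3. $p_{i+1}=s_{i+1}+\big(\|s_{i+1}\|^2/\|s_i\|^2\big)\,p_i$.

## 4 The PLS Iteration

We take PLS in the form given by Martens and Naes [9] and analyzed in [3, Section 6]. Any centering of the data is done beforehand and plays no part in the argument.

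**Algorithm 2:** *PLS.*

Start with $A_0=A$ and $b_0=b$. For $i=0,1,\dots$, stop if $A_i^Tb_i=0$, and otherwise compute

1. the weight $w_i=A_i^Tb_i/\|A_i^Tb_i\|$ and the score $t_i=A_iw_i$,
2. the loadings $P_i=A_i^Tt_i/\|t_i\|^2$ and $q_i=b_i^Tt_i/\|t_i\|^2$,
3. the deflated data $A_{i+1}=A_i-t_iP_i^T$ and $b_{i+1}=b_i-q_it_i$.

The divisions are legitimate because $b_i^Tt_i=\|A_i^Tb_i\|\ne0$. Step 3 is the update of [3], which is written there in terms of $u_{i+1}=t_i/\|t_i\|$ and $a_i=1/\|t_i\|^2$.

After $k$ steps, let $W$ have columns $w_0,\dots,w_{k-1}$, let $P$ have columns $P_0,\dots,P_{k-1}$, and let $q=(q_0,\dots,q_{k-1})^T$. The prediction stage returns

$$x_k=W(P^TW)^{-1}q. \tag{4.1}$$

We set $x_0=0$.

## 5 PLS and the Krylov Minimization

**Theorem 1.** *Let $A$ be any real $n\times m$ matrix and $b\in\mathbb R^n$, and suppose that PLS completes $k\ge1$ steps. Then $P^TW$ is invertible, the columns of $W$ form a basis of $K_k$, and $x_k=W(P^TW)^{-1}q$ is the unique solution of*

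$$\min_{x\in K_k}\|Ax-b\|^2 .$$

Two short lemmas precede the proof.

**Lemma 1.** *We have $A_kW=0$, and $P^TW$ is upper triangular with unit diagonal.*

*Proof.* By definition $P_i^Tw_i=t_i^Tt_i/\|t_i\|^2=1$, so $A_{i+1}w_i=t_i-t_i=0$. If $A_jw_i=0$ with $j<k$, then $P_j^Tw_i=0$ by step 2, and hence $A_{j+1}w_i=0$ by step 3. Both claims follow. ∎

**Lemma 2.** *If $P_i^Tx=q_i$, then*

$$A_{i+1}^T(b_{i+1}-A_{i+1}x)=A_i^T(b_i-A_ix).$$

*Proof.* Put $r=b_i-A_ix$. By step 2, the hypothesis says that $t_i^Tr=0$. By step 3, it also gives $b_{i+1}-A_{i+1}x=r$. The left side is therefore $(A_i^T-P_it_i^T)r=A_i^Tr$. ∎

*Proof of Theorem 1.* By Lemma 1, $P^TW$ is invertible, so $x_k$ is defined and $W$ has rank $k$. From (4.1) and $A_kW=0$ we have $P^Tx_k=q$ and $A_kx_k=0$. Applying Lemma 2 to $x_k$ for $i=0,\dots,k-1$ gives

$$A^T(b-Ax_k)=A_k^Tb_k. \tag{5.1}$$

The same identity holds with any $j<k$ in place of $k$, trivially so for $j=0$. Hence $w_j$ is a multiple of $A^Tb-Cx_j$. If $w_0,\dots,w_{j-1}$ lie in $K_j$, then so does $x_j$, and thus $w_j\in K_{j+1}$. By induction, the $k$ independent columns of $W$ lie in $K_k$. Since $\dim K_k\le k$, they are a basis.

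Finally, multiplying (5.1) by $W^T$ gives

$$W^TA^T(b-Ax_k)=(A_kW)^Tb_k=0,$$

so $x_k$ satisfies (2.1). ∎

The orthogonality of the weights, which is the starting point in [3], has not been used. We record it together with the behavior of the algorithm at termination.

**Corollary 1.** *The weights are orthonormal. PLS stops after $\ell\le\operatorname{rank}A$ steps, where $\ell$ is the least index with $K_{\ell+1}=K_\ell$. The final vector $x_\ell$ is the least squares solution of $Ax=b$ of minimum norm.*

*Proof.* For $i<j$, Lemma 1 gives $w_i^TA_j^Tb_j=0$, so $w_i\perp w_j$. The weights lie in the range of $A^T$ by Theorem 1, so PLS stops after some number $\ell\le\operatorname{rank}A$ of steps.

At that point (5.1) reads $Cx_\ell=A^Tb$. Thus $x_\ell$ is a least squares solution, and it has minimum norm because it lies in the range of $A^T$. The same equation shows that

$$K_{\ell+1}=\operatorname{span}\{A^Tb\}+CK_\ell=CK_\ell$$

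has dimension at most $\ell$. Since $\dim K_j=j$ for $j\le\ell$, the Krylov spaces first stop growing at $\ell$. ∎

## 6 Summary

For one response and exact arithmetic, the optimality of PLS follows from two properties of deflation. The deflated matrix annihilates the weights already used, and the residual of the normal equations is preserved at every solution of $P^Tx=q$.

The second property is that of Gaussian elimination. The equation $P_i^Tx=q_i$ is the $w_i$ component of $A_i^TA_ix=A_i^Tb_i$, divided by the pivot $\|t_i\|^2$, and deflation subtracts multiples of this equation from the system. Formula (4.1) is then back substitution. The kinship between elimination and conjugate directions is classical [4, 6].

The saving can be seen by listing what the proof in [1] uses, in our notation:

1. the relation $A_kW=0$;
2. the decomposition $A=TP^T+A_k$;
3. the orthogonality of the scores, and formulas for the loadings in terms of the undeflated data;
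4. the formula $T=AW(P^TW)^{-1}$;
5. a matrix computation converting the PLS vector to $W(W^TCW)^{-1}W^TA^Tb$;
6. the theorem, quoted from [2], that the weights span the Krylov space.

Our proof keeps the first item, replaces the next four by Lemma 2, and obtains the sixth as a consequence. It also dispenses with the lemma on the bidiagonal matrix $T^TAW$ used in [7], and with the three-term recursion and band factorization used in [3].

## Appendix A - The *Orthomin* Recurrence

The agreement of the two algorithms follows from Theorem 1 and the classical optimality of conjugate gradients [6]. We verify it directly so that this conclusion is also self-contained.

**Theorem 2.** *For any real $A$ and $b$, Algorithms 1 and 2 stop after the same number $\ell$ of steps, and $z_k=x_k$ for $0\le k\le\ell$.*

*Proof.* Let $\ell$ be the number of PLS steps, and put $g_j=A^Tb-Cx_j$ for $j\le\ell$. By (5.1), $g_j$ is a nonzero multiple of $w_j$ for $j<\ell$, and $g_\ell=0$. Hence the $g_j$ are mutually orthogonal, and $g_0,\dots,g_{j-1}$ is a basis of $K_j$.

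We have $z_0=x_0$. Suppose that $k<\ell$ and that $z_j=x_j$ for all $j\le k$. Then $s_j=g_j\ne0$ for these $j$, and step 3 of Algorithm 1 unwinds to

$$p_k=\|g_k\|^2\sum_{j=0}^k\frac{g_j}{\|g_j\|^2}. \tag{A.1}$$

Put $d=x_{k+1}-x_k\in K_{k+1}$. The vector $Cd=g_k-g_{k+1}$ is orthogonal to $K_k$, so for $j\le k$,

$$\langle d,g_j\rangle=\langle d,A^Tb\rangle-\langle Cd,x_j\rangle=\langle d,A^Tb\rangle .$$

This value does not depend on $j$. Expanding $d$ in the orthogonal basis $g_0,\dots,g_k$ and comparing with (A.1), we find $d=\beta p_k$ for some scalar $\beta$. Moreover,

$$\beta\|Ap_k\|^2=\langle Cd,p_k\rangle=\langle g_k-g_{k+1},p_k\rangle=\|g_k\|^2 .$$

Thus $Ap_k\ne0$ and $\beta$ is the step length of Algorithm 1, which gives $z_{k+1}=x_{k+1}$. By induction $z_\ell=x_\ell$, and then $s_\ell=g_\ell=0$ stops Algorithm 1. ∎
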